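# Cutting Plane Methods Need Cubic Time, Even with Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find a point in a convex set $K\subseteq[-1,1]^n$ that contains a ball of radius $\epsilon$ and is given by a separation oracle. Let $\kappa=n/\epsilon$. Jiang, Lee, Song and Wong gave a randomized algorithm with $O(n\log\kappa)$ oracle calls and $O(n^3\log\kappa)$ further operations, and conjectured that this time is necessary. A recent partial resolution covers deterministic algorithms at exponentially small $\epsilon$.

We prove an unconditional lower bound for randomized algorithms. For every $\epsilon\le n^{-C}$, any algorithm that works on $O(\log\kappa)$-bit words, with arbitrary word operations, needs time
$$\Omega\Big(n^2\log\kappa\cdot\min\Big\{n,\frac{\log\kappa}{\log n}\Big\}\Big)$$
against an adaptive oracle that does not see its coins. This is the conjectured $\Omega(n^3\log\kappa)$ once $\log\kappa\ge n\log n$. The same bound holds for learning halfspaces from counterexamples. If the oracle must instead be a function fixed in advance, we obtain $\widetilde\Omega(n^{2.5}\log\kappa)$ for randomized algorithms at such accuracies.

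## 1 Introduction

The feasibility problem is a basic primitive of learning and optimization. An algorithm proposes a point, and an oracle either accepts it or returns a hyperplane that separates it from an unknown convex set. Learning a halfspace from counterexamples has this form [Ang88, MT94], and high-accuracy convex minimization and convex-concave games reduce to it [JLSW20].

The number of oracle calls is well understood: it is $\Theta(n\log\kappa)$ [NY83, Vai89]. Progress has therefore been on the work between calls. After the methods of Vaidya [Vai89] and of Lee, Sidford and Wong [LSW15], Jiang, Lee, Song and Wong [JLSW20] reached $O(n^2)$ amortized operations per call. They conjectured that every algorithm needs $\Omega(n^3\log\kappa)$ time [JLSW20, Conjecture 1.7]. Their main applications have $\log\kappa=\Omega(n)$.

The closest earlier work is the preprint [Opt26], which proposes a partial resolution for deterministic algorithms when $\log(1/\epsilon)\ge n$. The methods of [LSW15, JLSW20] are randomized, however, and coins can save a factor of $n$ on related tasks. For example, one secret random vector from a subspace tests in $O(n)$ time whether a new vector is orthogonal to the whole subspace. This leaves the following question.

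> *Can a randomized algorithm solve the feasibility problem in time $o(n^3)\cdot\log\kappa$?*

We show that it cannot, when the oracle may take earlier queries into account.

### 1.1 Our Results

We count one step for any operation on $O(\log\kappa)$-bit words, and $n$ steps for an oracle call. Section 2.2 describes the model.

**Theorem 1.1** (Main result, informal version of Theorem D.3). *There is a constant $C$ such that for all large $n$ and all $\epsilon\le n^{-C}$, every randomized algorithm for the feasibility problem with an adaptive oracle needs time*
$$\Omega\big(n^2\log\kappa\cdot\min\{n,\ \log\kappa/\log n\}\big).$$
*For $\log\kappa\ge n\log n$, this is $\Omega(n^3\log\kappa)$.*

The theorem uses no complexity assumption and places no limit on memory or on the number of calls. It also covers lower accuracies. There, the only earlier unconditional bound we know is the $\Omega(n^2\log\kappa)$ cost of receiving the answers, and we improve on it whenever $\kappa$ is superpolynomial.

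For a deterministic algorithm, an adaptive oracle can be replaced by a fixed function of the query. For a randomized algorithm this is a real restriction, and we prove a smaller bound.

**Theorem 1.2** (Fixed oracle, informal version of Theorem E.1). *Let $n\log n\le\log\kappa\le\mathrm{poly}(n)$. Even if the set and its oracle are fixed before the algorithm starts, every randomized algorithm needs time $\Omega(n^{2.5}\log\kappa/\log^{1.5}n)$.*

In learning from counterexamples, the teacher is adaptive by definition, so Theorem 1.1 applies in full.

**Corollary 1.3** (Learning halfspaces). *Let $\gamma\le n^{-C-1}$. Every randomized learner that proposes halfspaces and receives counterexamples needs time $\Omega(n^2\log(1/\gamma)\min\{n,\log(1/\gamma)/\log n\})$ to learn halfspaces of margin $\gamma$ in $\mathbb R^{n+1}$.*

Thus at margin $n^{-\Theta(n)}$, a learner with the optimal $O(n\log(1/\gamma))$ mistakes spends $\Omega(n^2)$ time per mistake on average.

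Our tight range begins a factor $\log n$ later than that of [Opt26], so we do not subsume that result. Section 4 lists the cases of the conjecture that remain open.

### 1.2 Related Work

**Memory Lower Bounds.** Marsden, Sharan, Sidford and Valiant [MSSV22] showed that query-efficient convex optimization needs superlinear memory. Stronger tradeoffs followed in [BZJ23, CP23, Bla24]. We borrow their device of confining useful queries to a hidden subspace. The task we force on the algorithm is close to the correlated orthogonal vector game of Chen and Peng [CP23]. That game is easy for an algorithm that stores the subspace. Our algorithm may store it, and we show that it must reread much of it many times.

**Matrix-Vector Multiplication.** The evidence offered in [JLSW20] rests on the online matrix-vector conjecture [HKNS15]. Under that conjecture, Jiang, Peng and Weinstein [JPW23] proved that approximate online projection is hard. Clifford, Grønlund and Larsen [CGL15] proved an unconditional bound for exact products over large finite fields. High accuracy plays the role of their large field. We need hardness for a much weaker output, namely any direction with constant correlation to a hidden one.

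**Communication Complexity.** We pass from memory accesses to communication as in Miltersen, Nisan, Safra and Wigderson [MNSW98]. Our analysis of the protocol is in the spirit of query-to-communication lifting [GPW17]. It uses a bound on the dimension of a large Fourier spectrum, as Chang's lemma does [Cha02]. We prove the versions that we need.

**Roadmap.** Section 2 fixes the model. Section 3 explains the proof, and Section 4 discusses what remains open. The appendix contains all proofs.

## 2 Preliminaries

### 2.1 Notations

Logarithms are in base two. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For subspaces $W\subseteq W'$, we write $W'\ominus W$ for $W'\cap W^\perp$. A random vector is isotropic if it has mean zero and identity covariance. Since $\epsilon\le n^{-C}$, we have $\log\kappa=\Theta(\log(1/\epsilon))$.

### 2.2 Problem Setup

**Oracle.** A separation oracle for $K$ accepts a query $x\in K$. For $x\notin K$, it returns a *cut*, a vector $g$ with $\langle g,x'-x\rangle>0$ for all $x'\in K$. A *fixed* oracle is a function of the query. An *adaptive* oracle may also use the earlier queries and its own coins, provided that all its answers are correct for one set $K$. It sees neither the memory nor the coins of the algorithm. In our instances, $K$ is a cube $x^*+[-\epsilon,\epsilon]^n$.

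**Machine.** Memory cells and addresses have $w$ bits, where $2\log(1/\epsilon)\le w=O(\log(1/\epsilon))$. The memory is initially blank, and there is a register of $O(w)$ bits. One step reads a cell, overwrites it and updates the register. These actions may be arbitrary functions of the register, the value read, the time and the coins. This includes the word RAM with any instruction set.

**Calls.** A query occupies $n$ cells, one per coordinate, in any fixed encoding. The answer is written to $n$ cells as fixed-point numbers, and the call costs $n$ steps. We assume that the algorithm queries its output. We also assume that it never repeats a query. A trie of earlier calls ensures this, with $O(n)$ extra steps per call and words longer by a constant factor.

## 3 Technical Overview

We split the interaction into $\Omega(n\log\kappa)$ epochs and show that most of them are slow. This section describes the high-accuracy case, where a slow epoch takes $\Omega(n^2)$ steps.

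### 3.1 One Slow Epoch

**Masking a Cut.** The target lies on a random subspace $L=\{(y,My)\}$. A query off $L$ is refuted by a vector in $L^\perp$, which says nothing about the position of the target within $L$. To cut $L$ in a direction $u$, the oracle returns
$$(M^\top a+\eta u,\ -a),$$
where $a$ is random and $\eta$ is tiny. With one point of $L$, the algorithm can measure one linear function of $u$ in $O(n)$ time. A direction with constant correlation to $u$ needs $\Omega(n)$ such measurements. We must rule out every other way of finding one.

**From Time to Communication.** Alice holds the new cut, and Bob holds the memory from before the epoch. Alice runs the algorithm and asks Bob for the cells that it reads. If the epoch is fast, neither player sends enough bits to describe their own input.

**Protocols Make Few Measurements.** The probability of reaching a node of the protocol is a function of $u$. For most $M$, the large Fourier coefficients of this function lie near a subspace of small dimension. In the other directions, the function is close to a polynomial and is therefore nearly flat. The protocol then learns no more than a few adaptive linear measurements would reveal.

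### 3.2 Many Epochs

**Refuting Queries Until the Work Is Done.** A random point satisfies the cut $u$ with constant probability, so this cut alone cannot refute all queries. The oracle uses $u-e$ instead. Here $e$ is the shortest vector that explains the progress along $u$ made by the queries so far. When $e$ becomes long, the algorithm has found a correlated direction and the epoch ends.

**Keeping the Volume.** An epoch may contain many cuts. The vectors $e$ are projections of the origin onto nested convex sets, so a chaining argument controls all of them at once. The entire epoch removes only a constant fraction of the volume. This is why we lose no logarithmic factor in the number of epochs.

## 4 Discussion and Future Directions

We have proved the bound conjectured in [JLSW20] for randomized word-RAM algorithms with an adaptive oracle, when $\log\kappa\ge n\log n$. Three cases remain open.

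**Fixed Oracles.** Is the exponent $2.5$ in Theorem 1.2 improvable to $3$? Our main oracle relies on knowing the current epoch.

**Polynomial Accuracy.** For $\kappa=\mathrm{poly}(n)$, our bound is only the cost of receiving the answers. The method stops there because Alice can afford to send her whole input.

**Unbounded Precision.** We count the bits that Bob sends. Our proof therefore does not cover randomized machines that store an arbitrary real number in one cell.

# Appendix

**Roadmap.** Section A fixes parameters and collects tools. Section B proves the communication lower bound, and Section C turns it into a bound on time. Section D constructs the adaptive oracle, and Section E the fixed one. Section F treats halfspaces.

## A Parameters and Tools

Let
$$k=4\lfloor n/5000\rfloor,\quad p=n-k,\quad \ell=\Big\lfloor\frac{\log(1/\epsilon)}{10}\Big\rfloor,\quad q=2^\ell,\quad \mu=\min\Big\{n,\frac{\ell}{\log(n\ell)}\Big\}.$$
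Then $k\le p/1000$ and $\epsilon\le q^{-10}$. Considering $\ell\le n^2$ and $\ell>n^2$ separately gives $\mu=\Theta(\min\{n,\ell/\log n\})$. Set
$$m=\lfloor c_1\mu\rfloor,\qquad \tau=c_2nm.$$

We choose the constants in the following order. First comes $\delta\le1/12$ from Lemma A.2, then a small $c_1$, then a small $c_2$, and then a large $C$. The last two may depend on the constant in the word length. Finally, $n$ is large enough. In particular,
$$q\ge n^{100},\qquad 10\le m\le k/10,\qquad (50p^2)^m\le q^{1/4},\qquad n\le\tau\le n^2. \tag{1}$$

**Fact A.1** ([LV07, Section 5]). *Linear images of log-concave random vectors are log-concave. An isotropic log-concave real variable $Z$ has $\Pr[Z\ge0]>0.36$, density at most $1$, and $\mathbb E Z^4=O(1)$.*

**Lemma A.2** (Many cuts cost a constant). *There is an absolute constant $\delta>0$ with the following property. Let $X$ be isotropic and log-concave, and let $u$ be a unit vector. Let $e_0=0,e_1,e_2,\dots$ be a finite sequence of vectors of norm at most $\delta$, with $\|e_j-e_i\|^2\le\|e_j\|^2-\|e_i\|^2$ for $i<j$. Then*
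$$\Pr[\langle u-e_i,X\rangle\ge0.05\text{ for all }i]\ge0.1.$$

*Proof.* Split $[0,\delta^2]$ into $2^s$ dyadic intervals. Let $\pi_s(i)$ be the first index whose squared norm lies in the same interval as $\|e_i\|^2$. Then $e_{\pi_0(i)}=0$, and $e_{\pi_s(i)}=e_i$ for large $s$.

As $i$ varies, $e_{\pi_s(i)}-e_{\pi_{s-1}(i)}$ takes at most $2^s$ values, each of norm at most $\delta2^{-(s-1)/2}$. The fourth moment bound in Fact A.1 gives
$$\mathbb E\max_i|\langle e_i,X\rangle|\le\sum_{s\ge1}O(2^{s/4}\cdot\delta2^{-s/2})=O(\delta).$$
For small $\delta$, this maximum exceeds $0.05$ with probability at most $0.16$. Fact A.1 also gives $\Pr[\langle u,X\rangle\ge0.1]\ge0.26$. ∎

**Lemma A.3** (Almost polynomials). *Let $\rho\ge0$ be within $\epsilon_0$ of a real polynomial of degree at most $p$ on a compact interval $I$, and let $f=\rho+\epsilon_0$. If $J\subseteq I$ and $|I\setminus J|\le|I|/(8p^2)$, then for all $s,s'\in I$,*
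$$\sup_If\le\frac{20p^2}{|I|}\int_Jf,\qquad |f(s)-f(s')|\le2\epsilon_0+\frac{2p^2|s-s'|}{|I|}\sup_If.$$

*Proof.* Let $Q$ be the polynomial, so that $|Q|\le f\le|Q|+2\epsilon_0$. Markov's polynomial inequality states that $\sup_I|Q'|\le(2p^2/|I|)\sup_I|Q|$. This gives the second claim.

It also shows that $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of length $|I|/(4p^2)$. At least half of this subinterval lies in $J$, so $\sup_I|Q|\le(16p^2/|I|)\int_Jf$. Since $f\ge\epsilon_0$, we also have $2\epsilon_0\le(4/|I|)\int_Jf$. Adding the two bounds proves the first claim. ∎

## B A Communication Lower Bound

### B.1 The Game

We use three independent random objects.

- The matrix $M\in\mathbb R^{p\times k}$ has independent entries, uniform in $[-1/2,1/2]$.
- The vector $a$ is uniform in $[0,1/p]^p$.
- The vector $\zeta\in[-\pi,\pi]^k$ has independent coordinates with the Fejér density $\frac{\sin^2(Nt/2)}{2\pi N\sin^2(t/2)}$, where $N=q^{10}$.

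The Fejér distribution has Fourier coefficients $(1-|j|/N)_+$. Its density is at most $\pi/(2Nt^2)$, so
$$\Pr[\|\zeta\|_\infty>q^{-8}]\le\pi kq^{-2}\le1/q. \tag{2}$$

For a shift $z\in\mathbb R^k$, Alice receives $a$ and
$$b=M^\top a+z+\zeta\pmod{2\pi},\qquad b\in[-\pi,\pi)^k.$$
There are $A=\lfloor p\ell/10\rfloor$ rounds. In each round, Bob sends a possibly empty string and Alice replies with one bit. Alice's strategy is a measurable function of her input and the transcript so far. Bob's strategy is any function of Alice's earlier bits that sends at most $B=\lfloor pm\ell/50\rfloor$ bits in total. At the end, Bob outputs a unit vector $e$.

**Theorem B.1** (Finding a hidden direction). *Fix Alice's strategy. With probability at least $1-1/q$, the matrix $M$ has the following property. Let $k/4\le d\le k$, let $G\in\mathbb R^{k\times d}$ satisfy $\|G\|\le q^{-3}$, and let $z=Gu$ for a uniform unit vector $u\in\mathbb R^d$. Then every strategy of Bob satisfies*
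$$\mathbb E_{u,a,\zeta}\langle e,u\rangle^2\le7m/k+q^{-1/8}.$$

Both $G$ and Bob's strategy may depend on $M$ in any way.

### B.2 Few Heavy Directions

For a set $E$ of Alice's inputs, let $\rho_E(z)=\Pr_{a,\zeta}[(a,b)\in E]$. Let $\alpha_E(a,\theta)$ be the Fourier coefficient of $b\mapsto\mathbf 1_E(a,b)$ at $\theta\in\mathbb Z^k$. Then
$$\rho_E(z)=\sum_{\|\theta\|_\infty<N}\phi_\theta\,F_{E,\theta}(M\theta)\exp(\mathrm i\langle\theta,z\rangle), \tag{3}$$
where $\phi_\theta\in[0,1]$ and $F_{E,\theta}(\chi)=\mathbb E_a[\alpha_E(a,\theta)\exp(\mathrm i\langle\chi,a\rangle)]$. Note that $|F_{E,\theta}|\le1$. We call a frequency $\theta$ of this sum *heavy* for $E$ if $|F_{E,\theta}(M\theta)|>q^{-p/4}$.

A transcript determines $2A$ sets of inputs, which do not depend on $M$. For each round and each value of a bit, take the inputs on which Alice agrees with the transcript before that round and then sends that bit.

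**Lemma B.2.** *With probability at least $1-1/q$ over $M$, no transcript admits frequencies $\theta_1,\dots,\theta_m$ such that each is heavy for one of its $2A$ sets and has distance at least $q$ from the span of the earlier ones.*

*Proof.* By Plancherel's identity, $\int|F_{E,\theta}|^2\le(2\pi p)^p$. Hence $\{\chi:|F_{E,\theta}(\chi)|>q^{-p/4}\}$ has volume at most $(2\pi p)^pq^{p/2}$.

Fix $m$ sets and $m$ frequencies with the stated distances. The Gram determinant of the frequencies is at least $q^{2m}$. By the Cauchy–Binet formula, $[\theta_1,\dots,\theta_m]$ has an $m\times m$ minor of absolute value at least $(q/\sqrt k)^m$. Conditioning on the columns of $M$ outside this minor shows that $(M\theta_1,\dots,M\theta_m)$ has density at most $(\sqrt k/q)^{pm}$. So all $m$ frequencies are heavy with probability at most
$$(2\pi p\sqrt k\,q^{-1/2})^{pm}\le q^{-0.47pm}.$$

A transcript is a word of length at most $A+B$ over four letters, two for each player. Since $m\ge10$, there are at most $5^{A+B}\le q^{0.07pm}$ transcripts. For each, there are at most $(2A(2N)^k)^m\le q^{0.02pm}$ choices of sets and frequencies. A union bound completes the proof. ∎

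Fix such an $M$, a matrix $G$ and a strategy of Bob. The protocol is now a binary tree of depth $A$ whose nodes $\nu$ are strings of Alice's bits. Let $\rho_\nu(z)$ be the probability of reaching $\nu$, so that $\rho_\nu=\rho_{\nu0}+\rho_{\nu1}$.

We assign a subspace $V_\nu\subseteq\mathbb R^k$ to each node, starting with $\{0\}$ at the root. The two children of $\nu$ get the same subspace. To build it, start from $V_\nu$ and repeatedly add a frequency that is heavy for either child and has distance at least $q$ from the current subspace. By Lemma B.2, every $V_\nu$ has dimension less than $m$.

Let $W_\nu=G^\top V_\nu\subseteq\mathbb R^d$, and let $P_\nu$ be the orthogonal projection onto it. For all $v\in\mathbb R^d$, put
$$f_\nu(v)=\rho_\nu(Gv)+\epsilon_0,\qquad\epsilon_0=q^{-p/5}.$$

**Lemma B.3.** *For every $v\in\mathbb R^d$ and every unit vector $\omega\perp W_\nu$, the function $s\mapsto\rho_\nu(G(v+s\omega))$ is within $\epsilon_0$ of a real polynomial of degree at most $p$ on $[-q,q]$.*

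*Proof.* At the root the function is constant. At any other node, each heavy $\theta$ is within distance $q$ of $V_\nu$, and $G\omega\perp V_\nu$. Hence $|s\langle\theta,G\omega\rangle|\le q\cdot q\cdot q^{-3}=1/q$.

In (3), replace each heavy term by its Taylor polynomial of degree $p$ in $s$, drop the other terms, and take the real part. The error is at most $(2N)^k(q^{-p}+q^{-p/4})\le\epsilon_0$. ∎

### B.3 Flatness in the Other Directions

The tree has exponentially many nodes, so flatness at each node separately is not enough. We first bound a sum over a whole level. For $\xi\sim\mathcal N(0,I_d)$, define
$$H_\nu(u,r)=\mathbb E_\xi f_\nu\big(P_\nu u+r(I-P_\nu)\xi\big).$$

**Lemma B.4.** *For every depth $t$, unit vector $u$ and $r\in[1,q]$, we have $\sum_{|\nu|=t}H_\nu(u,r)\le2q^{1/4}$.*

*Proof.* Let $\Lambda=50p^2$. Apply Lemmas A.3 and B.3 on $[-r,r]$, and use that the standard Gaussian density exceeds $1/5$ on $[-1,1]$. For all $v$, all unit $\omega\perp W_\nu$ and all $|s|\le1$, this gives
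$$f_\nu(v+s\omega)\le\Lambda\,\mathbb E_{Z\sim\mathcal N(0,1)}f_\nu(v+rZ\omega).$$
Let $W'$ be the subspace of the children of $\nu$. Apply this inequality once for each vector in an orthonormal basis of $W'\ominus W_\nu$. Since $f_{\nu0}+f_{\nu1}=f_\nu+\epsilon_0$, we get
$$H_{\nu0}+H_{\nu1}\le\Lambda^{\dim W'-\dim W_\nu}H_\nu+\epsilon_0.$$
At the root, $H_\nu=1+\epsilon_0$. Induction gives
$$\sum_{|\nu|=t}\Lambda^{-\dim W_\nu}H_\nu\le1+2^{A+1}\epsilon_0\le2.$$
The claim follows from $\Lambda^m\le q^{1/4}$. ∎

**Lemma B.5.** *For a uniform unit vector $u$, summing over all nodes gives*
$$\sum_\nu\mathbb E_u|\rho_\nu(Gu)-\rho_\nu(GP_\nu u)|\le q^{-1/8}.$$

*Proof.* Fix $\nu$ and write $u=P_\nu u+s\omega$. Here $0\le s\le1$, and $\omega$ is a uniform unit vector of $W_\nu^\perp$, independent of $P_\nu u$. The vector $(I-P_\nu)\xi$ has the law of $R\omega$ for an independent length $R$. This length lies in $[1,\sqrt q]$ with probability at least $1/2$.

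For such an $R$, apply Lemma A.3 to $r\mapsto f_\nu(P_\nu u+rR\omega)$, with $I=[0,\sqrt q]$ and $J=[1,\sqrt q]$. Comparing $r=0$ with $r=s/R\le1$ gives
$$|f_\nu(u)-f_\nu(P_\nu u)|\le2\epsilon_0+\frac{40p^4}{q}\int_1^{\sqrt q}f_\nu(P_\nu u+rR\omega)\,dr.$$
Taking expectations,
$$\mathbb E_u|f_\nu(u)-f_\nu(P_\nu u)|\le2\epsilon_0+\frac{80p^4}{q}\int_1^{\sqrt q}\mathbb E_uH_\nu(u,r)\,dr.$$
By Lemma B.4, the sum over all nodes is at most $2^{A+2}\epsilon_0+160(A+1)p^4q^{-1/4}$. By (1), this is at most $q^{-1/8}$. ∎

### B.4 Putting It All Together

*Proof of Theorem B.1.* For an internal node $\nu$, let $W_\nu^+$ be the subspace of its children. For a leaf, let $W_\nu^+$ be the span of $W_\nu$ and Bob's output. Let $\Pi_\nu$ be the projection onto $W_\nu^+\ominus W_\nu$, and let $k_\nu$ be its rank. Along every path from the root to a leaf,
$$\sum_\nu k_\nu\le m\qquad\text{and}\qquad\langle e,u\rangle^2\le\sum_\nu\|\Pi_\nu u\|^2.$$

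Put $Z_\nu=\|\Pi_\nu u\|^2-k_\nu/(d-m)$. Then $|Z_\nu|\le1$, and rotational symmetry gives $\mathbb E[Z_\nu\mid P_\nu u]\le0$. Hence $\mathbb E[\rho_\nu(GP_\nu u)Z_\nu]\le0$. Given $u$, the protocol visits $\nu$ with probability $\rho_\nu(Gu)$. Lemma B.5 now gives
$$\mathbb E\langle e,u\rangle^2\le\frac m{d-m}+\sum_\nu\mathbb E[\rho_\nu(Gu)Z_\nu]\le\frac{7m}k+q^{-1/8}.\qquad∎$$

## C From Algorithms to Protocols

Write points as $x=(y,y')\in\mathbb R^k\times\mathbb R^p$. Both of our oracles draw $M$ as in Section B. They choose a target $x^*=(y^*,My^*)$ with $\|y^*\|\le1/k$, so $x^*\in[-1/2,1/2]^n$. We call $x$ *aligned* if $x\in[-1,1]^n$ and $\|y'-My\|\le q^{-7}$.

Unless stated otherwise, rounding is to multiples of $q^{-11}$. All our cuts are rounded and have $\ell_1$ norm at most $n^2$. Since $\epsilon\le q^{-10}$, a cut $g$ at $x$ is correct for the cube around $x^*$ whenever
$$\langle g,x^*-x\rangle\ge q^{-9}/2. \tag{4}$$

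### C.1 Screening and Masking

**Screening.** Every query first goes through a test in the style of Freivalds [Fre77].

1. If $|x_i|>1$ for some $i$, answer with the $i$-th coordinate vector times $-\mathrm{sign}(x_i)$.
2. Draw a fresh $\psi$ uniformly from $[-1/2,1/2]^p$, and let $g$ be $(M^\top\psi,-\psi)$, rounded. If $|\langle g,x\rangle|>q^{-9}$, answer $-\mathrm{sign}(\langle g,x\rangle)g$.

Both answers satisfy (4) for every possible target, since $|\langle g,x^*\rangle|\le nq^{-11}$. A query passes only if $|\langle\psi,My-y'\rangle|\le2q^{-9}$. If it is not aligned, some coordinate of $My-y'$ exceeds $q^{-7}/\sqrt p$ in absolute value. It then passes with probability at most $4\sqrt p\,q^{-2}\le1/q$.

**Masking.** Let $\eta=q^{-4}$, and let $S\in\mathbb R^{k\times d}$ satisfy $k/4\le d\le k$ and $\|S\|\le q$. Draw fresh $u,a,\zeta$, and form $b$ as in Theorem B.1 with $G=\eta S$. The *masked cut* for $S$ is $(b,-a)$, rounded.

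An *accident* occurs if a query that is not aligned passes the screening, or if a masked cut has $\|\zeta\|_\infty>q^{-8}$.

**Lemma C.1.** *Without an accident, a masked cut $g$ satisfies, for all aligned $x_1=(y_1,y_1')$ and $x_2=(y_2,y_2')$,*
$$\big|\eta^{-1}\langle g,x_1-x_2\rangle-\langle u,S^\top(y_1-y_2)\rangle\big|\le q^{-2}.$$

*Proof.* Since $\|M^\top a\|_\infty\le1/2$, no reduction modulo $2\pi$ takes place. Hence
$$\langle(b,-a),x\rangle=\eta\langle u,S^\top y\rangle+\langle\zeta,y\rangle+\langle a,My-y'\rangle.$$
For aligned $x$, the last two terms and the rounding contribute at most $kq^{-8}+q^{-7}+nq^{-11}\le q^{-6}/2$. ∎

### C.2 The Simulation

An *epoch* begins when the oracle draws a masked cut for a matrix $S$ determined by the past. It ends at some query, which is left for the next epoch to answer.

**Definition C.2** (Simulable epochs). Let Alice hold $(a,b)$ and the queries of an epoch. Let Bob hold $M$, the past, and all coins of the oracle other than the current $u,a,\zeta$. The epochs are *simulable* if a single protocol has the following properties in each of them.

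- It lets Alice compute every answer and recognize the end of the epoch.
- For each query, Alice sends $O(n\log(n\ell))$ bits and Bob sends $O(n\ell)$ bits.
- When the epoch ends, Bob knows a unit vector $e$ with $\langle e,u\rangle\ge\delta$.

The protocol may err after an accident, and otherwise with probability at most $n^{-3}$ per query.

**Lemma C.3.** *Suppose that an oracle runs through $T\le n\ell$ simulable epochs. For every algorithm, with probability at least $0.95$, no accident occurs and the last epoch does not end before time $\tau T/2$.*

*Proof.* Fix the coins of the algorithm, and stop the interaction at time $\tau T/2\le n^3\ell$. There are $O(n^2\ell)$ screenings and masked cuts. By (2) and the bound on screening, an accident has probability $O(n^2\ell/q)=o(1)$.

We simulate one epoch for time $\tau$, plus one final query. Bob holds the memory at the start of the epoch. He sends the register, the time, and a prime modulo which the addresses of all nonblank cells are distinct. The pairwise differences of these addresses have at most $(n^3\ell)^2w$ prime factors in total. So such a prime exists with $O(\log(n\ell))$ bits.

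Alice now runs the algorithm and keeps her own writes. To read any other cell, she sends its address modulo the prime. Bob returns the address and content of the nonblank cell with that residue, if there is one. At an oracle call, she reads the query and uses Definition C.2.

Since $\tau\ge n$, Alice sends $O(\tau\log(n\ell))$ bits and Bob sends $O(\tau\ell)$ bits. For small $c_2$, these are at most $A$ and $B$. Alice pads her bits to length $A$.

Alice's strategy is the same in all epochs and does not depend on $M$. So with probability $1-1/q$, Theorem B.1 applies to every epoch. Call an epoch *short* if it ends within time $\tau$ without an accident. By Markov's inequality, its probability of being short, given the past, is at most
$$\delta^{-2}(7m/k+q^{-1/8})+O(n^{-2})\le0.01$$
for small $c_1$. Thus more than $T/2$ epochs are short with probability at most $0.02$. Otherwise, completing all the epochs takes time at least $\tau T/2$. ∎

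## D The Adaptive Oracle

The oracle maintains a convex body $Y\subseteq\mathbb R^k$ and a radius $r$ such that $Y$ lies in a ball of radius $r$. The invariant is that (4) holds for all answers so far and all $y^*\in Y$. Initially, $Y$ is the ball of radius $r=1/k$ around the origin. There are $T=\lfloor k\ell/20\rfloor$ epochs.

### D.1 Starting an Epoch

While some ball of radius $r/100$ contains at least a fraction $10^{-k}$ of the volume of $Y$, the oracle intersects $Y$ with that ball and divides $r$ by $100$.

**Lemma D.1.** *Suppose that the cuts of each earlier epoch kept at least a tenth of the volume. Then this loop stops with $r\ge q^{-1/2}$. Afterwards, the covariance of the uniform distribution on $Y$ has at least $k/4$ eigenvalues that are at least $r^2/(10^6k)$.*

*Proof.* The loop never decreases $\mathrm{vol}(Y)/r^{k/2}$, and the cuts of an epoch divide it by at most $10$. Since $Y$ lies in a ball of radius $r$, we get $r^{k/2}\ge10^{-T}k^{-k/2}$. Thus $r\ge10^{-\ell/10}/k\ge q^{-1/2}$ throughout, and the loop stops.

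Suppose that the claim on eigenvalues fails. Consider the affine subspace through the centroid spanned by the top $k/4$ eigenvectors. By Markov's inequality, half of the volume lies within distance $r/500$ of it. The projection of $Y$ onto it is covered by $401^{k/4}$ balls of radius $r/200$. So some ball of radius $r/100$ contains a fraction $\frac12\cdot401^{-k/4}\ge10^{-k}$ of the volume, and the loop would not have stopped. ∎

Let $c$ be the centroid of $Y$. The columns of $S\in\mathbb R^{k\times k/4}$ are the top $k/4$ unit eigenvectors, each divided by the square root of its eigenvalue. Then
$$\|S\|\le10^3\sqrt k/r\le q.$$
For $y^*$ uniform in $Y$, the vector $S^\top(y^*-c)$ is isotropic and log-concave.

The oracle draws a masked cut $g$ for $S$, with hidden direction $u$. Let $\bar x=(\bar c,\bar c')$ be $(c,Mc)$, rounded. This point is aligned. The oracle also starts an empty list of linear constraints on a vector $e\in\mathbb R^{k/4}$.

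### D.2 Answering Queries

A query $x=(y,y')$ that passes the screening is handled as follows.

1. If $\|y-\bar c\|>3r$, answer $(\bar c-y,0)$, rounded.
2. Otherwise, let $v$ be $(y-\bar c)/r$ and let $\beta$ be $\eta^{-1}\langle g,x-\bar x\rangle$. Round both to multiples of $n^{-2}$, and clip $\beta$ to $[-n,n]$.
3. Add the constraint $\langle e,rS^\top v\rangle\ge\beta-0.01$ to the list. Let $e$ be the shortest vector satisfying the whole list.
4. If $\|e\|>\delta$, end the epoch. Otherwise, answer $g$ minus the rounding of $(\eta Se,0)$.

At the end of the epoch, $Y$ is replaced by
$$Y'=\{y^*\in Y:\ \langle u-e,S^\top(y^*-c)\rangle\ge0.05\text{ for every }e\text{ used in an answer}\}.$$
At an accident, or after the last epoch, the oracle commits to any $y^*$ in the current $Y'$. From then on it answers for the cube around $x^*$, using coordinate vectors as cuts.

**Lemma D.2.** *Until an accident occurs, the following hold.*

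1. *The vector $u$ satisfies every constraint in the list.*
2. *All answers of the epoch satisfy (4) for all $y^*\in Y'$.*
3. *We have $\mathrm{vol}(Y')\ge\mathrm{vol}(Y)/10$.*
4. *The epochs are simulable.*

*Proof.* **Part 1.** Let $z=S^\top(y-c)$ for a query that reaches step 2. Then $\|z\|=O(\sqrt k)$ and $\|z-rS^\top v\|=O(1/n)$. By Lemma C.1, the clipping has no effect and $|\beta-\langle u,z\rangle|=O(1/n)$. So $u$ satisfies the new constraint.

**Part 2.** Every $y^*\in Y$ is within $2.1r$ of $\bar c$. In step 1, therefore,
$$\langle\bar c-y,y^*-y\rangle\ge3r\cdot0.9r\ge2/q,$$
and (4) survives the rounding.

In step 4, the newest constraint and Part 1 give $\langle u-e,z\rangle\le0.02$. Hence $\langle u-e,S^\top(y^*-y)\rangle\ge0.03$ for $y^*\in Y'$. By Lemma C.1, the left side of (4) is at least $0.02\eta$.

**Part 3.** Let $e_0=0,e_1,\dots$ be the vectors used in answers. They are the shortest points of nested convex sets. For $i<j$, this gives $\langle e_i,e_j-e_i\rangle\ge0$, which is the hypothesis of Lemma A.2. Apply that lemma with $X=S^\top(y^*-c)$.

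**Part 4.** Bob sends $\bar x$, $r$ and each screening vector. Alice performs the screening and step 1 herself. In step 2, she sends $v$ and $\beta$, which takes $O(n\log n)$ bits. Bob performs step 3. He either announces the end or sends the rounding of $\eta Se$, which takes $O(n\ell)$ bits.

Since $u$ is feasible and $e$ is the shortest feasible vector, $\langle u,e\rangle\ge\|e\|^2$. At the end of the epoch, Bob's unit vector $e/\|e\|$ thus has inner product more than $\delta$ with $u$. ∎

### D.3 The Lower Bound

**Theorem D.3** (Formal version of Theorem 1.1). *For large $n$ and $\epsilon\le n^{-C}$, there is an adaptive oracle whose answers are always correct for some cube $x^*+[-\epsilon,\epsilon]^n\subseteq[-1,1]^n$, with the following property. For every randomized algorithm, with probability at least $0.9$, no query is accepted before time $\Omega(n^2\ell\mu)$. For every deterministic algorithm, some fixed oracle achieves the same bound.*

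*Proof.* By induction over the epochs, Lemmas D.1 and D.2 maintain the invariant and keep $Y'$ nonempty. So the oracle can always commit to a cube. It accepts no query before an accident or the end of the last epoch. Lemma C.3 gives the time bound $\tau T/2=\Omega(n^2\ell\mu)$.

For a deterministic algorithm, fix one successful outcome of the oracle's coins, and a cube consistent with its answers. Keep the answers at the queried points, which are distinct. Use coordinate vectors at all other points outside the cube. ∎

## E The Fixed Oracle

A fixed oracle has to read the progress of the algorithm from the query alone. We use a chain of random orthogonal directions, as in Nemirovski's parallel lower bound [Nem94].

**Theorem E.1** (Formal version of Theorem 1.2). *Let $n$ be large, $\epsilon\le n^{-C}$ and $\ell\le2^{\sqrt n}$. For every randomized algorithm, there are a cube of half-side $\epsilon$ and a fixed oracle for it such that, with probability at least $0.9$, no query is accepted before time $\Omega(n^{3/2}\ell\mu/\log^{3/2}(n\ell))$.*

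*Proof.* We construct a distribution over fixed oracles. The theorem follows by averaging.

**Step 1: the target.** Let
$$h_0=\Big\lfloor\frac{\ell}{7\log n}\Big\rfloor,\qquad T_0=\Big\lfloor\sqrt{\frac{k}{10^4\log(n\ell)}}\Big\rfloor.$$
We define balls $B_1,\dots,B_{h_0+1}$ in $\mathbb R^k$, with centers $o_h$ and radii $r_h=n^{-3h}\ge q^{-1/2}$. Set $o_1=0$.

For each block $h\le h_0$, put $s=r_h/n$ and draw uniformly random orthonormal vectors $u_1,\dots,u_{T_0}\in\mathbb R^k$. Let $g_t$ be a masked cut with $Su=u_t/s$. Here the columns of $sS$ are an orthonormal basis of the complement of $u_1,\dots,u_{t-1}$.

Write $U_j=u_1+\dots+u_j$, and let $o_{h+1}$ be $o_h+sU_{T_0}$, rounded. Then $B_{h+1}$ lies within distance $r_h/2$ of $o_h$. The target has $y^*=o_{h_0+1}$.

**Step 2: the answers.** For every possible query, draw in advance a screening vector and a threshold $\sigma$ uniform in $[1/8,1/4]$. Consider a query that passes the screening. If $y\notin B_1$, answer $(-y,0)$.

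Otherwise, take the largest $h\le h_0$ with $y\in B_h$. Let $v$ be $(y-o_h)/s$, rounded to multiples of $n^{-5}$. Put $v_i=\langle v,u_i\rangle$, and let $R_i$ be the distance of $v$ from the span of $u_1,\dots,u_{i-1}$. Call $i$ *visible* if
$$|v_i|>\sigma(1+R_i)/T_0.$$
Let $j$ be the largest visible index, or $1$ if there is none. Let $D=\|v-U_{j-1}\|$. Use the first rule that applies, and round the answer.

- (a) If $j=T_0$, answer $(o_{h+1}-y,0)$.
- (b) If $D>3$, answer $(U_{j-1}-v,0)$.
- (c) If $v_j\le2\sigma$, answer $g_j$.
- (d) Otherwise, answer $g_{j+1}$.

Two exceptions make this a correct oracle everywhere. A query inside the cube is accepted, and an incorrect cut is replaced by a correct coordinate vector.

**Step 3: correctness of the rules.** We show that the exceptions are not used when $y\notin B_{h_0+1}$ and there is no accident.

In rule (a), $y$ lies outside $B_{h+1}$, while $y^*$ is within $r_{h+1}/2$ of its center. The margin is at least $r_{h+1}^2/2$, which gives (4). The same argument covers $y\notin B_1$.

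For the other rules, note that $\|(y^*-o_h)/s-U_{T_0}\|=O(n^{-2})$. Every $i>j$ has $R_i\le D$, and hence $|v_i|\le(1+D)/(4T_0)$. In rule (b),
$$\langle U_{j-1}-v,U_{T_0}-v\rangle=D^2-\sum_{i\ge j}v_i\ge D^2-D-\frac{1+D}4\ge D.$$
In rules (c) and (d), the returned cut $g_i$ has $v_i\le1/2$, so $\langle u_i,U_{T_0}-v\rangle\ge1/2$. With Lemma C.1, these bounds give (4).

**Step 4: epochs.** The epochs are the pairs $(h,t)$ with $h\le h_0$ and $t<T_0$, in lexicographic order. Epoch $(h,t)$ ends at the first query that uses rule (d) in block $h$ with $j=t$. That query receives $g_{t+1}$.

Consider a *truncated* oracle that, during epoch $(h,t)$, ignores all later blocks and all indices $i>t$ of block $h$. It does not use the exceptions. It can draw $u_t$ and $g_t$ when the epoch begins. Since queries do not repeat, it can also draw screening vectors and thresholds as they are needed.

Absent accidents, the two oracles agree until a query in $B_h$ has a visible index $i>t$ in block $h$. This includes every query in $B_{h+1}$, for which $T_0$ is visible.

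In the truncated interaction, condition on the query and on $u_1,\dots,u_{i-1}$. The vector $u_i$ is then uniform on the unit sphere of a space of dimension at least $k/2$. So $i$ is visible with probability at most
$$2\exp\big(-k/(256T_0^2)\big)\le(n\ell)^{-10}.$$
By a union bound, the two interactions agree up to time $n^3\ell$, or until the last epoch ends, with probability $1-o(1)$.

**Step 5: simulation.** We check that the truncated epochs are simulable. Screening is simulated as in Lemma D.2. Bob sends $h$ and the rounding of $(o_h,Mo_h)$.

If $y\notin B_h$, Alice sends $\lfloor\log\|y-o_h\|\rfloor$. This determines the membership of $y$ in all earlier balls but at most one. Bob sends that ball's center and index, and Alice replies with one bit. Bob then identifies the block of the query and sends its index, its center and the next center.

Next, Alice sends $v$. If $y\in B_h$, she also sends an estimate of $v_t$ with error at most $n^{-4}$, obtained from Lemma C.1. Bob knows everything else in the rules. He sends the answer, or tells Alice to use her own cut or to form the cut toward a center. He selects a wrong rule only if $\sigma$ falls in a set of length $O(T_0n^{-4})$, which has probability at most $n^{-3}$. The message lengths are as required.

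At the end of the epoch, $(v-U_{t-1})/D$ has inner product at least $2\sigma/3\ge1/12\ge\delta$ with $u_t$. Projecting it onto the complement of $u_1,\dots,u_{t-1}$ and normalizing gives Bob's output.

Lemma C.3 with $T=h_0(T_0-1)$ now gives the time bound
$$\tau T/2=\Omega\big(n^{3/2}\ell\mu/\log^{3/2}(n\ell)\big).\qquad∎$$

## F Learning Halfspaces

In each round, the learner writes down a hypothesis $(h,h_0)\in\mathbb R^n\times\mathbb R$. It labels an example $z\in\mathbb R^{n+1}$ as positive if $\langle(h,h_0),z\rangle>0$. The teacher accepts or returns a misclassified example, and the round costs at least $n$ steps. Some unit vector must classify every returned example $z$ correctly with margin $\gamma\|z\|$. Words have $\Theta(\log(1/\gamma))$ bits, enough to hold a coordinate of an example.

*Proof of Corollary 1.3.* Put $\epsilon=8\gamma\sqrt{n+1}\le n^{-C}$. We turn a learner into a feasibility algorithm with $O(n)$ extra steps per round. The target halfspace is $(x^*,1)$, and all examples are positive.

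If $|h_i|\ge2h_0$ for some $i$, return the example with $i$-th coordinate $-\mathrm{sign}(h_i)$, last coordinate $2$, and zeros elsewhere. The hypothesis misclassifies it, and its inner product with $(x^*,1)$ is at least $1$.

Otherwise, $h_0>0$ and $\|h/h_0\|_\infty<2$. Query a fixed-point vector $x$ with $\|x-h/h_0\|_\infty\le\epsilon/4$. If the oracle accepts, so does the teacher. If it returns $g$, then $\langle g,x^*-x\rangle\ge\epsilon\|g\|_1$. Choose a fixed-point number $t$ with
$$\tfrac14\epsilon\|g\|_1\le t-\langle g,x\rangle\le\tfrac12\epsilon\|g\|_1,$$
and return the example $(g,-t)$. The hypothesis misclassifies it. Its norm is at most $4\|g\|_1$, and its inner product with $(x^*,1)$ is at least $\epsilon\|g\|_1/2$.

Since $\|(x^*,1)\|\le\sqrt{n+1}$, every example has margin at least $\gamma$. Theorem D.3 completes the proof. ∎
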